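# On the Size of Branch-and-Cut Proofs for Binary-Encoded Edge Coloring

Claude

*Autonomous unpublished manuscript*

A $c$-regular graph of odd order has no proper edge $c$-coloring, and the usual (unary) integer program proves this with a single disjunction. We give lower bounds for proving the same fact when the colors are encoded in binary. We allow branching on arbitrary integer linear forms in the bits, and we grant the binary formulation the whole projection of the unary LP relaxation. For graphs with $m$ edges, we show that (i) if $c=2^n$, then every graph whose nontrivial eigenvalues have absolute value at most $(1-\gamma)c$, for a fixed $\gamma>0$, needs $2^{\Omega(c^{1/4}/\log m)}$ leaves, so that the complete graph on $2^n+1$ vertices needs a tree doubly exponential in $n$; (ii) for each fixed $c\ge 8$ divisible by four, infinitely many graphs need $2^{m^{\Omega(1)}}$ leaves; and (iii) up to a polynomial factor, both bounds persist when split cuts in the bits and all the cutting planes of Lee and Margot are added.

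*Key words:* integer programming; binary encoding; edge coloring; branch-and-cut; proof complexity

## 1. Introduction

Consider a simple $c$-regular graph $G=(V,E)$ with $m$ edges, and write $\delta(v)$ for the set of edges at a vertex $v$. Put $C:=\{0,\dots,c-1\}$ and $n:=\lceil\log c\rceil$, with logarithms in base two. We identify each color in $C$ with its binary expansion in $\{0,1\}^n$. By Vizing (1964), $c+1$ colors suffice to color the edges of $G$ properly. Deciding whether $c$ colors suffice is NP-complete (Holyer 1981).

The *unary* formulation of this question asks for an integer point in

$$U(G):=\Big\{z\in\mathbb R_+^{E\times C}:\ \sum_{k\in C}z_e(k)=1\ \ \forall e\in E,\quad \sum_{e\in\delta(v)}z_e(k)=1\ \ \forall v\in V,\ k\in C\Big\}.$$

The *binary* formulation of Lee (2002) uses only $mn$ variables. They form a matrix $X$ whose row $x_e\in\{0,1\}^n$ is the color of $e$. Lee and Margot (2007) developed branch-and-cut for this model. They separate exactly over the all-different polytope of each star, and they add *matching inequalities* (MIs) and *switched walk inequalities* (SWIs). In their experiments, the two formulations gave trees of similar size, and the unary one was usually faster. Their instances had $n\le3$, and they left open whether the saving in variables pays off at larger degrees.

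We show that, for proving infeasibility, the saving can come at an exponential cost, and that at large degrees this cost is incurred on ordinary graphs. We give the binary formulation the relaxation

$$R(G):=\Big\{X:\ x_e=\sum_{k\in C}z_e(k)\,k\ \ \forall e\in E,\ \text{ for some } z\in U(G)\Big\}.$$

The integer points of $R(G)$ are the proper edge $c$-colorings. By Birkhoff's theorem, $R(G)$ satisfies every inequality that is valid for the all-different polytope of a star.

A *branching proof* for a polytope $P$ is a binary tree in which each internal node branches on a disjunction

$$\langle\pi,X\rangle\le\rho\quad\text{or}\quad\langle\pi,X\rangle\ge\rho+1,$$

where $\pi$ and $\rho$ are integral and of any magnitude. At each leaf, the inequalities collected from the root must have no solution in $P$. These are the stabbing planes proofs of Beame et al. (2018). Let $L(P)$ be the least number of leaves in such a proof, with $L(P):=\infty$ if $P$ contains an integer point.

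The bits are integer linear forms in $z$, so $L(U(G))\le L(R(G))$ for every $G$. If $|V|$ is odd, then $\sum_e z_e(0)$ equals the noninteger $|V|/2$ throughout $U(G)$, and therefore

$$L(U(G))=2.$$

Our main result, Theorem 1, concerns degrees $c=2^n$. It gives $L(R(G))\ge2^{\Omega(c^{1/4}/\log m)}$ for *every* graph whose nontrivial eigenvalues are bounded in absolute value by a fixed fraction of $c$ smaller than one. Theorem 2 constructs graphs of odd order with $L(R(G))\ge 2^{m^{\Omega(1)}}$ for each fixed degree $c\ge8$ divisible by four.

The closest earlier results concern the bit pigeonhole principle, which says that a star with more than $2^n$ edges cannot be colored with $n$ bits. Hrubeš and Pudlák (2017) proved that its clausal form is hard for cutting planes, and Beame and Whitmeyer (2025) improved the bound. We borrow their device of dividing the bits of each color into two halves. Their instances are solved at the root once all-different cuts are available. Gläser and Pfetsch (2024) obtained the first superpolynomial lower bounds for branching proofs of compact pure integer programs, for the clique-coloring system and for random formulas. Dash et al. (2018) compared binarizations by their split closures, and Dantchev et al. (2024) compared unary and binary encodings in several other proof systems.

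In Section 2, we adapt the argument of Gläser and Pfetsch to an arbitrary polytope. In Section 3, we treat expanders. The main step there is to construct fractional edge colorings with prescribed marginals, which is what allows us to handle all valid inequalities of $R(G)$ at once. In Section 4, we treat fixed degrees. In Section 5, we add cutting planes and discuss the scope of the results.

We end this section with some definitions. Let $\Omega_1$ and $\Omega_2$ be finite nonempty sets. A map $X:\Omega_1\times\Omega_2\to\{0,1\}^d$ is *additive* if $X(a,b)=X_1(a)+X_2(b)$ for integral vectors $X_1(a)$ and $X_2(b)$. A *triangle* is a set $\{(a,b):g(a)>g(b)\}$, where $g$ is a real function on the disjoint union of $\Omega_1$ and $\Omega_2$. Following Garg et al. (2020), a *triangle dag* of *length* $s$ is a sequence of triangles $\Delta_1,\dots,\Delta_s$ with $\Delta_s=\Omega_1\times\Omega_2$, each of which is either designated a *source* or contained in the union of two earlier ones (possibly equal).

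## 2. From Branching Proofs to Triangle Dags

The following lemma is a version of the interpolation theorem of Gläser and Pfetsch (2024). Both ideas in its proof are theirs: binary search can be done monotonically, and it should be done in the smaller subtree. We give the proof because our polytopes lack the block structure that their statement assumes.

**Lemma 1.** *Let $P\subseteq\mathbb R^d$ be a polytope with $L(P)<\infty$, and let $X:\Omega_1\times\Omega_2\to\{0,1\}^d$ be additive. There is a triangle dag of length at most $2L(P)^{2+\log(d+1)}$ in which each source has the form $\{(a,b):\langle\alpha,X(a,b)\rangle>\beta\}$ for an inequality $\langle\alpha,X\rangle\le\beta$ that is valid for $P$.*

**Proof.** We use a form of the monotone real circuits of Pudlák (1997). A *program* is a sequence of functions of a real vector $u$, each with values in a totally ordered set. Each member $g$ is either a coordinate of $u$ or has two earlier *predecessors* $g',g''$ such that $g(u)>g(u')$ implies $g'(u)>g'(u')$ or $g''(u)>g''(u')$. The program *computes* its last member, which is necessarily nondecreasing.

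Take a smallest branching proof, and write the inequality on its edge $j$ as $\langle\pi_j,X\rangle\le\rho_j$. For each leaf $\ell$, Farkas' lemma gives multipliers $\lambda_{\ell j}\ge0$ on the path to $\ell$ such that

$$\sum_j\lambda_{\ell j}(\langle\pi_j,X\rangle-\rho_j)\ge1 \tag{1}$$

is valid for $P$. For a node $N$ and a leaf $\ell$ below it, put

$$u^N_\ell(a):=-\sum_j\lambda_{\ell j}\langle\pi_j,X_1(a)\rangle,\qquad v^N_\ell(b):=-1-\sum_j\lambda_{\ell j}\big(\rho_j-\langle\pi_j,X_2(b)\rangle\big),$$

where the sums run over the path from $N$ to $\ell$. If $N$ is the root, then $u^N_\ell(a)>v^N_\ell(b)$ exactly when $X(a,b)$ violates (1).

Let $k:=d+1$ and $p:=2+\log k$. We claim that, if $N$ has $t$ leaves below it, then a program of length at most $2t^p$ computes a 0/1 function $F_N$ with $F_N(u^N(a))=1$ for all $a$ and $F_N(v^N(b))=0$ for all $b$. The lemma follows by evaluating the members of the root program at these finitely many vectors, since a finite total order embeds in $\mathbb R$.

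At a leaf, let $F_N$ indicate whether $u\ge0$. Otherwise, let the children have $t_1\le t_2$ leaves and programs of lengths $s_1,s_2$ computing $F_1,F_2$. Write their inequalities as $\langle\pi,X\rangle\le\rho$ and $\langle-\pi,X\rangle\le-\rho-1$, and let $\lambda^1,\lambda^2$ be the vectors of multipliers of these inequalities. Split $u=(u^1,u^2)$ accordingly. With $\Theta:=\{\langle\pi,X_1(a)\rangle:a\in\Omega_1\}$, define

$$F_N(u):=\max_{\theta\in\Theta}\ \min\{F_1(u^1+\theta\lambda^1),\ F_2(u^2-\theta\lambda^2)\}.$$

At $u^N(a)$, the choice $\theta=\langle\pi,X_1(a)\rangle$ gives the value one. At $v^N(b)$, the first term vanishes if $\theta\le\rho-\langle\pi,X_2(b)\rangle$, and the second vanishes for every larger integer $\theta$. So $F_N$ has the required values.

Since $|\Theta|\le2^d$, we can list $\Theta$, with repetitions, as $\theta_1\ge\dots\ge\theta_{2^k-1}$. The indices $i$ with $F_1(u^1+\theta_i\lambda^1)=1$ form an initial segment, of length $i(u)$, say. Then $F_N(u)=1$ if and only if $i(u)\ge1$ and

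$$F_2(u^2-\theta_{\max\{i(u),1\}}\lambda^2)=1.$$

Each coordinate of the last argument is nondecreasing in $i(u)$ and in the corresponding coordinate of $u^2$. Hence $s_2+1$ further members suffice once $i(u)$ is available.

We compute the numbers $i_r(u):=\lfloor i(u)/2^{k-r}\rfloor$ in turn, starting from $i_0=0$. Given $i_r$, let $j(u):=(2i_r(u)+1)2^{k-r-1}$. For each member $g$ of the program for $F_1$, append

$$\hat g(u):=\big(i_r(u),\ g(u^1+\theta_{j(u)}\lambda^1)\big),$$

with values ordered lexicographically. If $g$ has predecessors $g',g''$, then $\hat g',\hat g''$ are predecessors of $\hat g$. If $g$ is the coordinate $u_\ell$, then $i_r$ and $u_\ell$ are predecessors of $\hat g$ (for $r=0$, $u_\ell$ alone suffices). The last member appended is order-equivalent to $i_{r+1}$.

The total length, including the coordinates, is at most $t+ks_1+s_2+1$. We have both $t^p-t_2^p\ge(2^p-1)t_1^p\ge2kt_1^p$ and $t^p-t_2^p\ge t^2-t_2^2\ge t+1$. By induction, the length is at most $2t^p$. □

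## 3. Complete Graphs and Expanders

The *nontrivial eigenvalues* of a $c$-regular graph are those of its adjacency matrix, with one copy of $c$ removed.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is an $\varepsilon>0$ such that the following holds. Let $c=2^n$, and let $G$ be a simple $c$-regular graph with $m$ edges whose nontrivial eigenvalues have absolute value at most $(1-\gamma)c$. Then*

$$L(R(G))\ge2^{\varepsilon c^{1/4}/\log m}.$$

**Example 1.** By passing to the complement, we see that the nontrivial eigenvalues are at most $|V|-c$ in absolute value. So the theorem covers every $2^n$-regular graph on at most $3\cdot2^{n-1}$ vertices. For the complete graph $K_{2^n+1}$, it gives

$$2^{\Omega(2^{n/4}/n)}\le L(R(K_{2^n+1}))\le 2^{O(n4^n)},$$

where the upper bound is complete enumeration. The theorem also covers almost all $2^n$-regular graphs with $|V|^{\alpha}\le 2^n\le|V|/2$, for any fixed $\alpha>0$, because their nontrivial eigenvalues are $O(\sqrt c)$ (Tikhomirov and Youssef 2019).

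The proof of Theorem 1 uses three lemmas. Since $R(G)\ne\varnothing$, we always have $L(R(G))\ge2$. We may therefore assume that $c$ is large in terms of $\gamma$ and that $\log m\le c^{1/4}$. Asymptotic notation refers to $c\to\infty$ with $\gamma$ fixed, uniformly in $G$.

The *double cover* $\tilde G$ has vertex set $V\times\{0,1\}$ and, for each $uv\in E$, the two edges $(u,0)(v,1)$ and $(v,0)(u,1)$. Its eigenvalues are those of $G$ and their negatives. The standard eigenvalue bound for cuts shows that, in both $G$ and $\tilde G$,

$$|\delta(W)|\ge\gamma c|W|/2\quad\text{for every set $W$ of at most half the vertices.} \tag{2}$$

Write $C=A\times B$, where $A:=\{0,1\}^{\lfloor n/2\rfloor}$ and $B:=\{0,1\}^{\lceil n/2\rceil}$. Set

$$q:=|A|,\qquad w:=\lfloor\sqrt q/25\rfloor,\qquad\theta:=8/q,\qquad\eta:=\gamma/25.$$

Thus $q\le|B|\le2q$ and $c=\Theta(q^2)$. A vector $a\in A^E$ is *balanced* if, at each vertex, all values in $A$ occur equally often.

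**Lemma 2.** *There is a probability measure $\mu_1$ on the balanced vectors in $A^E$ with the following properties.*

(i) *For every $I\subseteq E$ and $\sigma\in A^I$, we have $\mu_1(a_I=\sigma)\le2(2/|A|)^{|I|}$.*

(ii) *If $\mu_1(\mathcal X)>0$, then all but at most $2\eta^{-2}|A|\ln(2/\mu_1(\mathcal X))$ edges $e$ satisfy*

$$\big|\mu_1(a_e=i\mid\mathcal X)-1/|A|\big|\le4\eta/|A|\quad\forall i\in A.$$

*There is a measure $\mu_2$ with the same properties for $B$.*

**Proof.** We use the following consequence of the theorem on mixed Eulerian graphs (Ford and Fulkerson 1962). Suppose that a graph has even degrees and is partially oriented, with indegree and outdegree differing by at most $D$ at each vertex. If at least $D|W|$ unoriented edges leave each set $W$ of at most half the vertices, then the orientation extends to an Eulerian one.

Let $A=\{0,1\}^h$ and $\eta':=\eta/(h+1)$. For each edge $e$, choose independently a uniform orientation $o_e$, a uniform string $\xi_e\in A$, and a *level* $\ell_e$. The level takes each of the values $0,\dots,h$ with probability $\eta'$, and is $\infty$ otherwise. Put $d_j:=c/2^j$ and $D_j:=\eta'\gamma d_j/4$.

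At stage 0, give each edge of nonzero level the orientation $o_e$, and extend this to an Eulerian orientation of $G$. Represent an arc from $u$ to $v$ by the edge $(u,0)(v,1)$. This identifies $E$ with a $d_1$-regular spanning subgraph of $\tilde G$.

At stage $j=1,\dots,h$, we choose bit $j$ of each $a_e$. Inductively, the edges with a given prefix $s\in\{0,1\}^{j-1}$ form a $d_j$-regular spanning subgraph $H_s$ of $\tilde G$, and $d_j$ is even. Regard a bit as a direction between the two sides of $\tilde G$. Give each edge with $\ell_e\ne j$ bit $j$ of $\xi_e$, and extend this to an Eulerian orientation of each $H_s$. Each $H_s$ then splits into two $d_{j+1}$-regular subgraphs. Every extension is chosen by a fixed rule that does not look at later bits.

The edges left unoriented in $H_s$ are those with $\ell_e=j$ whose string $\xi_e$ begins with $s$, lifted according to $o_e$. The number of them leaving a set $W$ of at most half the vertices is a sum of independent indicators. By (2), its mean is at least $2D_j|W|$, so it is below $D_j|W|$ with probability at most $\exp(-D_j|W|/4)$. Given the levels and the earlier stages, the imbalance at a vertex of $H_s$ is a sum of at most $d_j$ independent signs. It exceeds $D_j$ in absolute value with probability at most $2\exp(-D_j^2/(2d_j))$. The same estimates hold in $G$ at stage 0.

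Both $D_j$ and $D_j^2/d_j$ are $\Omega(\sqrt c/n^2)$, while $\log(mc)=O(c^{1/4})$. A union bound shows that all stages succeed with probability at least $1/2$. Let $\mu_1$ be the law of $a$ given success. Its support consists of balanced vectors.

Let $M_e(i)$ indicate that $\ell_e=\infty$ and $\xi_e=i$. Let $N_e(i)$ indicate that $\xi_e$ agrees with $i$ in all positions other than $\ell_e$. These indicators are independent for different edges, and

$$\mathbb EM_e(i)=(1-\eta)/|A|,\qquad\mathbb EN_e(i)\le(1+\eta)/|A|.$$

On success, the indicator of $a_e=i$ lies between $M_e(i)$ and $N_e(i)$. This proves (i).

For (ii), let $\mathcal E$ be the event that the construction succeeds and $a\in\mathcal X$, and let $\beta:=\ln(2/\mu_1(\mathcal X))$. Jensen's inequality gives $\mathbb E[Z\mid\mathcal E]\le\ln\mathbb E\exp(Z)+\beta$ for every random variable $Z$. Suppose that each edge $e$ of a set $J$ has a value $i_e$ of conditional probability above $(1+4\eta)/|A|$. Taking $Z=\eta\sum_{e\in J}N_e(i_e)$ yields

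$$\eta(1+4\eta)|J|/|A|\le\eta(1+\eta)^2|J|/|A|+\beta,$$

so $|J|\le\eta^{-2}|A|\beta$. If instead these probabilities are below $(1-4\eta)/|A|$, then $Z=-\eta\sum_{e\in J}M_e(i_e)$ yields

$$-\eta(1-4\eta)|J|/|A|\le-\eta(1-\eta)^2|J|/|A|+\beta,$$

and the same bound follows. The proof for $B$ is identical. □

Let $\Omega_1,\Omega_2$ be the supports of $\mu_1,\mu_2$, and let $X(a,b)$ have rows $(a_e,b_e)$. This map is additive.

A *core* in $\Omega_1$ is a pair $(\sigma,\mathcal X)$, with $\sigma\in A^I$ for a set $I$ of at most $w$ edges and $\mathcal X\subseteq\Omega_1$, such that

(a) every $a\in\mathcal X$ extends $\sigma$;

(b) $\mu_1(\mathcal X)\ge q^{-w}$;

(c) $\mu_1(a_e=i\mid\mathcal X)\le\theta$ and $\mu_1(a_e=i,\,a_f=i'\mid\mathcal X)\le\theta^2$ for all distinct $e,f\notin I$ and all $i,i'\in A$.

Cores $(\tau,\mathcal Y)$ in $\Omega_2$, with $\tau\in B^J$, are defined in the same way. Two cores are *compatible* if the colors $(\sigma_e,\tau_e)$, for $e\in I\cap J$, are distinct. Cores are found by a maximization that is standard for dense or spread families (Göös et al. 2016, Alweiss et al. 2021).

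**Lemma 3.** *If $\mathcal Z\subseteq\Omega_1$ and $\mu_1(\mathcal Z)\ge2^{-w}$, then there is a core $(\sigma,\mathcal X)$ with $\mathcal X\subseteq\mathcal Z$. If $\mu_1(\mathcal Z)\ge1/2$, then $(\varnothing,\mathcal Z)$ is a core. The same holds in $\Omega_2$.*

**Proof.** Choose $I\subseteq E$ and $\sigma\in A^I$ to maximize $\mu_1(\mathcal X)/\theta^{|I|}$, where $\mathcal X:=\{a\in\mathcal Z:a_I=\sigma\}$. Maximality gives (c). Comparison with $I=\varnothing$ and Lemma 2(i) give

$$2^{-w}\theta^{|I|}\le\mu_1(\mathcal X)\le2(\theta/4)^{|I|}.$$

Hence $|I|\le w$, and (b) follows. The second statement is immediate from Lemma 2(i). □

The next lemma shows that no valid inequality of $R(G)$ cuts off all the points arising from two compatible cores.

**Lemma 4.** *If $(\sigma,\mathcal X)$ and $(\tau,\mathcal Y)$ are compatible cores, then the convex hull of $\{X(a,b):a\in\mathcal X,\ b\in\mathcal Y\}$ meets $R(G)$.*

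**Proof.** Let $I,J$ be the domains of $\sigma,\tau$, and let $A_0,B_0$ be their sets of values. Delete from $\mathcal X$ every $a$ with $a_e\in A_0$ for some $e\in J\setminus I$. Delete from $\mathcal Y$ every $b$ with $b_e\in B_0$ for some $e\in I\setminus J$. Each set loses at most the fraction $w^2\theta<1/2$ of its measure.

Let $p_e$ and $r_e$ be the laws of $a_e$ and $b_e$, conditioned on the remaining sets. Then $p_e\le16/q$ for $e\notin I$, and $r_e\le16/q$ for $e\notin J$. By balance,

$$\sum_{e\in\delta(v)}p_e(i)=|B|,\qquad\sum_{e\in\delta(v)}r_e(j)=|A|\qquad\forall v,i,j. \tag{3}$$

Call $e$ *typical* if every entry of $p_e$ and of $r_e$ is within a factor $1\pm4\eta$ of its uniform value. By Lemma 2(ii), only $O(qw\log q)=o(c)$ edges are not typical, and these include $I\cup J$.

We view a function on $C$ as an $A\times B$ matrix. It suffices to find $z\in U(G)$ such that each $z_e$ has row sums $p_e$ and column sums $r_e$, because the image of $z$ in $R(G)$ is then the conditional mean of $X(a,b)$. We start from the matrices $p_e\otimes r_e$ and correct them in three steps.

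*Step 1: Clearing the fixed colors.* Put $F:=I\cap J$ and $k_f:=(\sigma_f,\tau_f)$ for $f\in F$. Say that $k_f$ is *taken* at the two ends of $f$. For $e\in I\cup J$, let $y_e:=p_e\otimes r_e$. For any other edge, $p_e(A_0)$ and $r_e(B_0)$ are $o(1)$. Let $\bar p_e$ and $\bar r_e$ be $p_e$ and $r_e$ conditioned to avoid $A_0$ and $B_0$, and put

$$y_e:=p_e\otimes r_e-\sum_{f\in F\text{ adjacent to }e}p_e(\sigma_f)\,r_e(\tau_f)\,(\mathbf 1_{\sigma_f}-\bar p_e)\otimes(\mathbf 1_{\tau_f}-\bar r_e).$$

This preserves row and column sums. Inside $A_0\times B_0$, it sets to zero the entries $k_f$ for $f$ adjacent to $e$, and changes nothing else. Every entry outside $A_0\times B_0$ changes by $O(w/q^3)=o(1/c)$. Among these entries, only those in $(A\setminus A_0)\times(B\setminus B_0)$ decrease, and they are multiplied by $1-O(w/q^2)$. Hence $y\ge0$, and

$$y_e(k)\ge1/(2c)\quad\text{if $e$ is typical and $k$ is not taken at an end of $e$.} \tag{4}$$

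We also have $y_e(k_f)=0$ when an edge $e\in I\cup J$ is adjacent to $f\in F$. This follows from compatibility if $e\in F$, and from the initial deletions otherwise.

Define the *defect* at $v$ by $d_v(k):=1-\sum_{e\in\delta(v)}y_e(k)$. By (3), the matrix $d_v$ has zero row and column sums. It vanishes at the colors taken at $v$. For any other color $k=(i,j)$, (3) gives

$$\sum_{e\in\delta(v)}p_e(i)r_e(j)-1=\sum_{e\in\delta(v)}\Big(p_e(i)-\frac1{|A|}\Big)\Big(r_e(j)-\frac1{|B|}\Big).$$

In absolute value, the typical edges contribute at most $16\eta^2$ to the right-hand side. The other edges outside $I\cup J$ contribute $o(c)\cdot O(q^{-2})=o(1)$. Each of the at most $2w$ edges of $I\cup J$ contributes $O(1/q)$, because $k$ is not taken at $v$.

Passing from $p_e\otimes r_e$ to $y_e$ changes the sum by $o(1)$. This is clear if $k\notin A_0\times B_0$. Otherwise, there is a change only if $k=k_f$ for some $f\in F$. This $f$ is unique and is not incident to $v$. Since $G$ is simple, at most two edges at $v$ are affected, each by $O(q^{-2})$. Thus all defects have absolute value at most $17\eta^2$.

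*Step 2: The ends of the fixed edges.* Let $V_0$ be the set of ends of edges in $F$, and let $V':=V\setminus V_0$. Each $v\in V_0$ has $(1-o(1))c$ typical edges to $V'$. Divide $d_v$ equally among these edges, adding the shares to their matrices $y_e$. By (4), and because $d_v$ vanishes at the colors taken at $v$, all entries remain nonnegative. Row and column sums are preserved, and the defects on $V_0$ become zero.

The defects on $V'$ change by $O(w/c)$. The new defects $d'_v$ therefore have entries of absolute value at most $18\eta^2$, and they still have zero row and column sums.

*Step 3: The other vertices.* Let $G'$ consist of $V'$ and the typical edges inside it. Each vertex of $G'$ has lost only $o(c)$ edges. By (2), at least $\gamma c|W|/3$ edges of the double cover of $G'$ leave each set $W$ of at most half its vertices.

Fix a color $k$. Place the signed supply $d'_v(k)$ at $(v,0)$, and the same demand at $(v,1)$. By the max-flow min-cut theorem, these are met by a signed flow of absolute value at most $54\eta^2/(\gamma c)$ on every edge. Measure flow from side 0 to side 1, and let $t_e(k)$ be its average on the two lifts of $e$. Then

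$$\sum_{e\in\delta(v)\cap E(G')}t_e=d'_v\qquad\forall v\in V'.$$

From each matrix $t_e$, subtract its row means and its column means, and add back its overall mean. This linear operation fixes every $d'_v$, so the equations persist. The resulting matrices have zero row and column sums, and entries of absolute value at most $216\eta^2/(\gamma c)<1/(2c)$. By (4), adding them to the $y_e$ gives the required $z\in U(G)$. □

We now discard a small set of inputs for each triangle, as in Haken and Cook (1999) and Garg et al. (2020).

**Proof (Theorem 1).** We may assume that $L(R(G))<\infty$. Let $\Delta_1,\dots,\Delta_s$ be the triangle dag of Lemma 1, and let $g_i$ define $\Delta_i$. It suffices to show that $s>2^{w-1}$, for then

$$\log L(R(G))\ge\frac{w-2}{2+\log(mn+1)}=\Omega(c^{1/4}/\log m).$$

Suppose that $s\le2^{w-1}$. Put $\mathcal A_0:=\Omega_1$. Let $\mathcal A_i$ consist of those $a\in\mathcal A_{i-1}$ that have an *$i$-witness*: a core $(\sigma,\mathcal X)$ with $\mathcal X\subseteq\mathcal A_{i-1}$, such that $a$ extends $\sigma$ and $g_i\ge g_i(a)$ on $\mathcal X$. Define $\mathcal B_i\subseteq\Omega_2$ in the same way, with $g_i\le g_i(b)$.

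The set $\mathcal A_{i-1}\setminus\mathcal A_i$ contains no core, since such a core would be an $i$-witness for its element of least $g_i$. By Lemma 3, this set has measure less than $2^{-w}$. Hence every $\mathcal A_i$, and likewise every $\mathcal B_i$, has measure at least $1/2$.

Call $i$ *bad* if there are compatible cores $(\sigma,\mathcal X)$ and $(\tau,\mathcal Y)$ with

$$\mathcal X\subseteq\mathcal A_{i-1},\qquad\mathcal Y\subseteq\mathcal B_{i-1},\qquad\mathcal X\times\mathcal Y\subseteq\Delta_i.$$

By Lemma 3, $s$ is bad. Take the least bad $i$ and such a pair of cores, with domains $I$ and $J$. By Lemma 4, $\Delta_i$ is not a source. So $\Delta_i\subseteq\Delta_j\cup\Delta_{j'}$ for some $j,j'<i$.

For each $a\in\mathcal X$, fix a $j$-witness and a $j'$-witness, and let $I(a)$ be the union of their domains. Define $J(b)$ for $b\in\mathcal Y$ similarly. Draw $a$ and $b$ independently from $\mu_1(\cdot\mid\mathcal X)$ and $\mu_2(\cdot\mid\mathcal Y)$. A *collision* is a pair of distinct edges $e,f\in I(a)\cap J(b)$ with $a_e=a_f$ and $b_e=b_f$. By compatibility, no collision lies inside $I\cap J$.

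If $\{e,f\}\not\subseteq J$, then (c) gives

$$\Pr[b_e=b_f]\le\max\{\theta,|B|\theta^2\}\le128/q.$$

For a given $a$, the set $I(a)$ contains at most $2w^2$ pairs. So a collision not inside $J$ occurs with probability at most $256w^2/q$. The same bound holds for a collision not inside $I$. Since $512w^2/q<1$, some $(a,b)\in\mathcal X\times\mathcal Y$ has no collision.

This pair lies in $\Delta_j$, say. The $j$-witnesses of $a$ and $b$ are compatible, and their product lies in $\Delta_j$ because $g_j(a)>g_j(b)$. Thus $j$ is bad, a contradiction. □

## 4. Graphs of Fixed Degree

A regular graph of odd order has even degree. If $c\equiv2\pmod4$, then the least significant bits sum to the noninteger $|V|c/4$ throughout $R(G)$, and so $L(R(G))=2$. The next result covers all other even degrees except four.

**Theorem 2.** *There is an $\varepsilon>0$ such that, for every $c\ge8$ divisible by four, infinitely many connected simple $c$-regular graphs $G$ of odd order satisfy $L(R(G))\ge2^{m^\varepsilon}$.*

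Fix such a $c$. The proof uses three lemmas. The first is a known consequence of a lifting theorem; odd covers of this kind were studied by Göös et al. (2019).

**Lemma 5.** *There is an $\varepsilon_0>0$ such that, for infinitely many $r$, there are finite sets $\Omega_1,\Omega_2$ and rectangles $S_i\times T_i\subseteq\Omega_1\times\Omega_2$, $i=1,\dots,r$, with the following properties.*

(i) *Every point lies in an odd number of the rectangles.*

(ii) *A triangle dag in which each source lies inside one of the rectangles has length at least $2^{r^{\varepsilon_0}}$.*

**Proof.** Take an unsatisfiable CNF formula in $h$ variables whose least resolution width is $w$. Let $M:=h^K$ for a sufficiently large constant $K$, and put $\Omega_1:=\{1,\dots,M\}^h$ and $\Omega_2:=(\{0,1\}^M)^h$. A point $(a,b)$ gives variable $j$ the value $b_j(a_j)$. Garg et al. (2020) proved that a triangle dag has length $h^{\Omega(w)}$ if, for each source, a single clause is false at all points of that source.

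Apply this to the Tseitin formula, with odd total charge, of a cubic expander with $h$ edges. Here $w=\Omega(h)$ (Ben-Sasson and Wigderson 2001). Every assignment violates the parity constraint at an odd number of vertices, and falsifies exactly one clause at each of them. The set on which a given clause is false is partitioned into $M^3$ rectangles by the three relevant coordinates of $a$. This gives $r=h^{O(1)}$ rectangles satisfying (i) and (ii). □

A *3-face* is a set of eight colors of $C$ that forms a face of $\{0,1\}^n$. Partition $C$ into the *blocks* $\{4j,\dots,4j+3\}$. Every block lies in a 3-face. For $j=0$, take $\{0,\dots,7\}$; otherwise, adjoin the block obtained by clearing one nonzero bit of $4j$.

Let $H$ be a loopless $c$-regular multigraph with a 3-face $K_e$ attached to each edge $e$. For a vertex $v$, let $P_v$ be the set of matrices $X$ whose rows on $\delta(v)$ form a convex combination of orderings of $C$ and satisfy $x_e\in\operatorname{conv}K_e$. Put $P(H):=\bigcap_vP_v$.

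**Lemma 6.** *For each large $r$ in Lemma 5, there is such a multigraph $H$, of odd order $O(r^2)$, with $\log L(P(H))=\Omega(r^{\varepsilon_0}/\log r)$.*

**Proof.** A *wire* is an additive map from $\Omega_1\times\Omega_2$ into a 3-face. Each color is a constant wire. A list of $|D|$ wires *fills* a set $D\subseteq C$ if, for some $i$, their values are exactly the colors of $D$ at every point outside $S_i\times T_i$.

We work in the vector space over $\mathbb F_2$ that has the wires as a basis. A *relation* is the formal sum of a list that fills some $D$ and the constant wires of $D$. We write $\equiv$ for equality up to a bounded number of relations. We first show that the sum of the four constants of a block is a sum of $O(r^2)$ relations.

Identify a 3-face containing the block with $\{0,1\}^3$, so that the block has third coordinate zero. For $S\subseteq\Omega_1$ and $T\subseteq\Omega_2$, let $[S,T]$ be the wire $(\mathbf 1_S(a),\mathbf 1_T(b),0)$, and put

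$$S*T:=[S,T]+[S,\varnothing]+[\varnothing,T]+[\varnothing,\varnothing].$$

The sum of the four constants is $\Omega_1*\Omega_2$. We claim that

$$(S\triangle S')*T\equiv S*T+S'*T,\qquad S*(T\triangle T')\equiv S*T+S*T', \tag{5}$$

$$S_i*T_i\equiv0\qquad(i=1,\dots,r). \tag{6}$$

For (5), fix $T$. Given $\phi:\Omega_1\to\{0,1\}^2$, let $[\phi]$ be the wire with first and third coordinates $\phi(a)$ and second coordinate $\mathbf 1_T(b)$. Suppose that $\phi_1,\dots,\phi_4$ have four different values at every $a$. Then the $[\phi_j]$ fill the 3-face together with the four wires that have constant first and third coordinates and second coordinate $1-\mathbf 1_T(b)$. Adding two such relations gives an exchange rule: if $\phi_1$ and $\phi_2$ differ everywhere, and $\phi_1',\phi_2'$ arise by exchanging their values on a subset of $\Omega_1$, then

$$[\phi_1]+[\phi_2]\equiv[\phi_1']+[\phi_2'].$$

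Name the values $(0,0),(1,0),(0,1)$ as $0,1,2$. For disjoint $S$ and $S'$, describe a map by its values on $S$, on $S'$, and elsewhere. Exchanging on $S$ gives

$$[000]+[121]\equiv[100]+[021],\qquad[010]+[121]\equiv[110]+[021].$$

Their sum says that $[S\cup S',T]+[S,T]+[S',T]+[\varnothing,T]\equiv0$. Adding the same statement with $\varnothing$ in place of $T$ proves the first part of (5) for disjoint sets. The general case follows by splitting into $S\setminus S'$, $S\cap S'$, and $S'\setminus S$. The second part is symmetric, using the second and third coordinates.

For (6), let bars denote complements. Outside $S_i\times T_i$, the wires $[S_i,T_i]$, $[\bar S_i,\varnothing]$, and $[\varnothing,\bar T_i]$ take exactly the colors $(0,0,0)$, $(1,0,0)$, and $(0,1,0)$. The pair $[S_i,\varnothing],[\bar S_i,\varnothing]$ fills the first two of these colors. The pair $[\varnothing,T_i],[\varnothing,\bar T_i]$ fills the first and the last. These three relations sum to $S_i*T_i$.

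Now put $S_0:=\Omega_1$ and $T_0:=\Omega_2$. Choose a basis $Z_1,Z_2,\dots$ for the span of $S_0,\dots,S_r$ under symmetric difference. With $O(r^2)$ uses of (5), we can rewrite $\sum_{i=0}^rS_i*T_i$ as $\sum_jZ_j*W_j$, where $W_j$ is the symmetric difference of those $T_i$ for which $Z_j$ occurs in the expansion of $S_i$. By Lemma 5(i), $\sum_j\mathbf 1_{Z_j}(a)\mathbf 1_{W_j}(b)$ is always even. Linear independence forces $W_j=\varnothing$, and $Z_j*\varnothing=0$. With (6), this expresses $\Omega_1*\Omega_2$ as a sum of $O(r^2)$ relations.

Let $\nu_0$ be the list of all $c$ constants. After padding with constants, each relation has the form $\nu+\nu_0$, where $\nu$ fills $C$. Summing over the blocks therefore gives an identity

$$\nu_0+\sum_j(\nu_j+\nu_0)=0.$$

It involves an odd number $O(r^2)$ of lists, each filling $C$, and every wire occurs an even number of times in total. For large $r$, no list repeats a wire, because otherwise one rectangle would be all of $\Omega_1\times\Omega_2$, contrary to Lemma 5(ii).

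Make each list a vertex, and pair the occurrences of each wire to form edges. Let $K_e$ be a 3-face containing the values of the wire on $e$. This defines $H$ and an additive map $X(a,b)$. For each vertex $v$, the points with $X(a,b)\notin P_v$ lie in a single rectangle.

Apply Lemma 1 to $P(H)$. By Farkas' lemma, each source inequality is implied by a sum of $|V(H)|$ inequalities, one valid for each $P_v$. (If $P(H)$ is empty, the sum can be taken to be $0\le-1$.) The violation sets of the summands and of their partial sums are triangles, and a point that violates a sum of two inequalities violates one of them. Inserting these triangles multiplies the length by at most $2|V(H)|$ and gives a dag as in Lemma 5(ii). Hence

$$4|V(H)|\,L(P(H))^{O(\log r)}\ge2^{r^{\varepsilon_0}}.\qquad\square$$

In $P(H)$, the two ends of an edge may represent $x_e$ by different distributions on $C$, whereas $R(G)$ requires a common one. The last lemma removes this difference.

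**Lemma 7.** *For every such multigraph $H$, there is a simple $c$-regular graph $G$ with $|V(G)|=O(|V(H)|)$, $|V(G)|\equiv|V(H)|\pmod2$, and $L(R(G))\ge L(P(H))$.*

**Proof.** Fix an edge $e=uv$, and identify $K_e$ with $\{0,1\}^3$. For a real affine function $s:\{0,1\}^3\to[0,1]$, an *$s$-vertex* has $c$ labeled half-edges. Eight have the labels $(\kappa,s(\kappa))$ for $\kappa\in\{0,1\}^3$, and the others are labeled by the colors of $C\setminus K_e$.

We claim that there is a collection of an even, bounded number of such vertices in which $(\mathbf 0,0)$ and $(\mathbf 0,1)$ are exactly the labels occurring an odd number of times. Work with formal sums of labels over $\mathbb F_2$, modulo the sums arising from two vertices. Put $D_\kappa(t):=(\kappa,t)+(\kappa,0)$. Combining an $s$-vertex with a $0$-vertex gives

$$\sum_\kappa D_\kappa(s(\kappa))=0.$$

The choices $s=t\kappa_i$ and $s=t(1-\kappa_i)$ show that $D_\kappa(t)$ sums to zero over every square of the cube. Its sum over a cube edge in the third direction is therefore the same for all four such edges; call it $d(t)$. The choice $s=t(\kappa_1+\kappa_2)/2$ gives $d(0)+2d(t/2)+d(t)=0$, so $d(t)=0$. By symmetry, $D_\kappa(t)$ does not depend on $\kappa$. Finally, $s=(\kappa_1+\kappa_2+2\kappa_3)/4$ takes the values 0 and 1 once and its other values twice. Hence $D_{\mathbf 0}(1)=0$, which is the claim.

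Cut $e$, and label its halves $(\mathbf 0,0)$ at $u$ and $(\mathbf 0,1)$ at $v$. Add the collection of the claim, and pair equal labels to form edges.

Next replace each resulting edge $f$ by a copy of $K_{c,c}$ minus an edge, joining the two deficient vertices to the two ends of $f$. Choose a constant function $s$ for which an $s$-vertex carries the label of $f$. Label the $K_{c,c}$ by a Latin square on the labels of an $s$-vertex, so that the removed edge has the label of $f$. Give that label to both joining edges. Doing all this for every $e$ produces a simple graph $G$ of the required order.

Map each $X$ for $H$ to a matrix for $G$ as follows. An edge arising from $e$ with label $(\kappa,t)$ receives $x_e$ with the coordinates indicated by $\kappa$ complemented. An edge labeled by a color receives that color. This map is affine with integer coefficients. If it sends $P(H)$ into $R(G)$, then branching proofs for $R(G)$ pull back to $P(H)$, and we are done.

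Let $X\in P(H)$. At each vertex of $H$, choose a doubly stochastic matrix whose rows are distributions on $C$ with means $x_e$. For $e=uv$, let $z^0$ and $z^1$ be its distributions at $u$ and $v$. They are supported on the face $K_e$. Put $z^t:=(1-t)z^0+tz^1$. Give an edge labeled $(\kappa,t)$ the distribution $k\mapsto z^t(k\oplus\kappa)$, and give an edge labeled by a color the point mass at that color.

These distributions have the right means, and the constraints of $U(G)$ hold at the old vertices. At an $s$-vertex, a color $k\in K_e$ has total weight

$$1+\sum_{k'\in K_e}s(k\oplus k')\big(z^1(k')-z^0(k')\big)=1,$$

because $k'\mapsto s(k\oplus k')$ is affine and $z^0,z^1$ have the same mean. Each color outside $K_e$ also has weight one. So the distributions form a point of $U(G)$. □

**Proof (Theorem 2).** Lemmas 6 and 7 give graphs of odd order with $m=O(r^2)$ and $\log L(R(G))=\Omega(r^{\varepsilon_0}/\log r)$. The bound holds with $\varepsilon:=\varepsilon_0/3$ once $r$ is large. A proof for one component is a proof for the whole graph, so we may replace $G$ by a component of odd order. These components have finite but unbounded values of $L$, so infinitely many of them are distinct. □

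## 5. Consequences for Branch-and-Cut

We recall the two global families of Lee and Margot (2007). For $k\in\{0,1\}^n$ and $E'\subseteq E$ with matching number $\nu(E')$, the MI is

$$\sum_{e\in E'}\big(1-\|x_e-k\|_1\big)\le\nu(E').$$

An SWI is attached to a walk $f_1,\dots,f_r$ whose consecutive edges are distinct. It has the form

$$\sum_{i=1}^r\operatorname{dist}_1(x_{f_i},\operatorname{conv}B_i)\ge1,$$

where the $B_i$ are faces of $\{0,1\}^n$ from which one cannot choose colors $k_i\in B_i$ with $k_i\ne k_{i+1}$ for all $i$. On the unit cube, both left-hand sides are affine with integer coefficients.

A *branch-and-cut proof* for $G$ is a branching proof with two additions. First, the relaxation at every node includes $R(G)$, all MIs, and all SWIs. Second, a node may have a single child, obtained by adding a *split cut*: a rational inequality in $X$ that is valid on both sides of a disjunction applied to the current relaxation. This model includes the general block inequalities and LP cuts of Lee and Margot, which are valid for $R(G)$. Their rule of branching on the color of an edge is simulated by branching on its $n$ bits.

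**Proposition 1.** *Every branch-and-cut proof for $G$ has at least $L(R(G))/(2mn+4)$ nodes.*

**Proof.** We first show that the MIs and SWIs follow from Chvátal–Gomory cuts of $R(G)$. Let $X$ be the image of $z\in U(G)$.

For an MI, note that $1-\|x_e-k\|_1\le z_e(k)$, where $z_e(k):=0$ if $k\notin C$. The sum of these terms is thus at most one over any subset of a star. It is at most $|W|/2$ over any set of edges inside an odd vertex set $W$, and this bound rounds to $(|W|-1)/2$. By the odd-set cover theorem (Edmonds 1965), $E'$ can be partitioned into sets of these two kinds whose bounds total $\nu(E')$.

If the left-hand side of an SWI were zero, then each $z_{f_i}$ would be supported on $B_i$. Since $z_{f_i}+z_{f_{i+1}}\le\mathbf 1$, we could choose colors greedily from these supports with consecutive colors distinct, which is impossible. So the left-hand side has a positive minimum on $R(G)$, and rounding gives the SWI.

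The rest is the standard simulation of cuts by branching (see Beame et al. 2018). Consider a proof with $s$ nodes. Scale each split cut to an integral inequality $\langle\alpha,X\rangle\le\beta$, and branch on it. The side $\langle\alpha,X\rangle\ge\beta+1$ is closed by the disjunction that produced the cut. This gives a tree with at most $2s$ leaves. By Helly's theorem, each leaf is infeasible over $R(G)$ together with at most $mn+1$ Chvátal–Gomory cuts of $R(G)$. Branching on such a cut costs one more leaf. Hence $L(R(G))\le2s(mn+2)$. □

**Corollary 1.** *Every branch-and-cut proof for $K_{2^n+1}$ has $2^{\Omega(2^{n/4}/n)}$ nodes. There are infinitely many 8-regular graphs of odd order for which every branch-and-cut proof has $2^{m^{\Omega(1)}}$ nodes. For all these graphs, the unary formulation has a branching proof with two leaves.*

On these graphs, then, faster separation of the cuts above and better choices of disjunctions cannot make the binary formulation efficient. The bounds are asymptotic and concern proofs of infeasibility. They do not cover pruning by symmetry, or cuts derived with additional variables. We do not know whether Theorem 2 holds for $c=4$, nor the correct power of $c$ in Theorem 1.

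## References

Alweiss, R., S. Lovett, K. Wu, J. Zhang. 2021. Improved bounds for the sunflower lemma. *Ann. of Math.* **194** 795–815.

Beame, P., M. Whitmeyer. 2025. Multiparty communication complexity of collision-finding and cutting planes proofs of concise pigeonhole principles. *Proc. ICALP 2025*.

Beame, P., N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere. 2018. Stabbing planes. *Proc. ITCS 2018*.

Ben-Sasson, E., A. Wigderson. 2001. Short proofs are narrow—resolution made simple. *J. ACM* **48** 149–169.

Dantchev, S., N. Galesi, A. Ghani, B. Martin. 2024. Proof complexity and the binary encoding of combinatorial principles. *SIAM J. Comput.* **53**. arXiv:2008.02138.

Dash, S., O. Günlük, R. Hildebrand. 2018. Binary extended formulations. arXiv:1801.01208.

Edmonds, J. 1965. Paths, trees, and flowers. *Canad. J. Math.* **17** 449–467.

Ford, L. R., D. R. Fulkerson. 1962. *Flows in Networks*. Princeton University Press, Princeton, NJ.

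Garg, A., M. Göös, P. Kamath, D. Sokolov. 2020. Monotone circuit lower bounds from resolution. *Theory Comput.* **16**(13) 1–30.

Gläser, M., M. E. Pfetsch. 2024. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *Proc. SODA 2024*. arXiv:2308.04320.

Göös, M., P. Kamath, R. Robere, D. Sokolov. 2019. Adventures in monotone complexity and TFNP. *Proc. ITCS 2019*.

Göös, M., S. Lovett, R. Meka, T. Watson, D. Zuckerman. 2016. Rectangles are nonnegative juntas. *SIAM J. Comput.* **45** 1835–1869.

Haken, A., S. A. Cook. 1999. An exponential lower bound for the size of monotone real circuits. *J. Comput. System Sci.* **58** 326–335.

Holyer, I. 1981. The NP-completeness of edge-coloring. *SIAM J. Comput.* **10** 718–720.

Hrubeš, P., P. Pudlák. 2017. Random formulas, monotone circuits, and interpolation. *Proc. FOCS 2017*, 121–131.

Lee, J. 2002. All-different polytopes. *J. Combin. Optim.* **6** 335–352.

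Lee, J., F. Margot. 2007. On a binary-encoded ILP coloring formulation. *INFORMS J. Comput.* **19** 406–415.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symbolic Logic* **62** 981–998.

Tikhomirov, K., P. Youssef. 2019. The spectral gap of dense random regular graphs. *Ann. Probab.* **47** 362–419.

Vizing, V. G. 1964. On an estimate of the chromatic class of a $p$-graph. *Diskret. Analiz* **3** 25–30.
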